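# Tight Worst-Case Bounds for the Dynamic Working Set Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic working set method (DWS) of Cheng and Wong minimizes $\frac12\|Ax-b\|^2+\eta\|x\|_1$ by repeatedly optimizing over the current support and a batch of newly released variables. Let $A$ have $k$ rows, let $\|A\|\le 1$ and $\|b\|=1$, and put $K=\min\{k,\eta^{-2}\}$. They bound the total number of releases before the error falls to $\varepsilon/\eta^2$ by $O(\frac1\varepsilon k\log k\log\frac\eta\varepsilon)$. We determine the worst case up to constant factors. Take growth factor 2, basic batch size $\tau$, and an exact solver that returns at most $k$ non-zeros. Then the worst case is $\Theta(1/\varepsilon)$ solver calls and $\Theta\big(\frac{K}{\varepsilon\log(K/\tau)}\big)$ releases. This holds if $\varepsilon\le c\eta^2$, $2\log_2\frac1\varepsilon\le\tau\le cK$, and the first working set has at most $cK$ variables, for a small constant $c$. The hard matrices have orthonormal rows, and the optimum has only $O(\log\frac1\varepsilon)$ non-zeros. Under the slightly stronger condition $\varepsilon\log_2^3\frac1\varepsilon\le c\eta^2$, one instance forces $\Omega\big(1/(\varepsilon\log\frac1\varepsilon)\big)$ calls however the batch sizes are chosen.

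## 1 Introduction

In compressed sensing, a sparse signal is estimated from a matrix $A\in\mathbb R^{k\times n}$ and observations $b\in\mathbb R^k$, often by solving the Lasso problem
$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\tfrac12\|Ax-b\|^2+\eta\|x\|_1 .$$
We assume throughout that $\|A\|\le1$, $\|b\|=1$, and $\eta=\alpha\|A^\top b\|_\infty>0$ for a fixed $\alpha\in(0,1)$. Let $s$ be the support size of the optimum.

The dynamic working set method (DWS) of Cheng and Wong [2] starts with $p_0$ free variables. After each call of a solver, it discards the variables that are zero and releases a batch of those that most violate optimality. The batch size starts at $\tau$. It can grow by a factor $h\in(1,2]$ per iteration, and it falls back when the support stops growing.

Let $\kappa$ be the number of solver calls and $\Sigma$ the total number of releases before the error falls to $\varepsilon/\eta^2$. The main theorem of [2] states that $\Sigma=O(\frac1\varepsilon(s+\tau)\log(s+\tau)\log\frac\eta\varepsilon)$ if $h\le2^{O(\varepsilon/(\ln n\ln(\eta/\varepsilon)))}$, and that $\Sigma=O(\frac1\varepsilon k\log k\log\frac\eta\varepsilon)$ otherwise.

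Two factors in these bounds look pessimistic. The factor $1/\varepsilon$ is the rate of plain gradient steps, whereas DWS solves each subproblem exactly. The factor $k$ charges every iteration for the largest possible batch, which the fall-back rule is meant to prevent. We show that the first factor is necessary, and that the fall-back rule saves exactly a logarithm in the second.

**Related work.** Discarding zero variables is also a feature of implementations of Celer [11] and Skglm [1]; see the discussion in [2]. Upper bounds of order $1/\varepsilon$ for greedy methods are classical [3, 6, 13], and our upper bound on $\kappa$ uses that argument. The usual matching lower bounds [3, 7] show that an accurate solution needs $\Omega(1/\varepsilon)$ non-zeros. Here the optimum has at most $\eta^{-2}$ non-zeros, so sparsity arguments give nothing beyond $\eta^{-2}$, however small $\varepsilon$ is.

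Exponential lower bounds are known for the simplex method [9], the Lasso homotopy [10], and Wolfe's minimum-norm-point method [4]. Disser and Mosis [5] recently obtained them for Wolfe's original insertion rule and for the Lawson–Hanson algorithm, a close relative of DWS with batches of size one. These methods insert one variable at a time, and the bounds count steps to exact termination. Schurr and Szabó [12] gave an exponential bound for a process that optimizes over all improving directions at once, but for abstract objective functions on cubes.

An exponentially long run does not by itself determine the dependence on $\varepsilon$. For that, the error must still be $\Omega(1/(\eta^2T))$ after $T$ iterations. Our starting point is the Klee–Minty variant of Kitahara and Mizuno [8], whose numbers are no larger than the length of its path. We offer the algorithm useful variables only in alternation, an idea that is also behind the abstract construction in [12]. Our embedding uses a slack variable, as do the reductions in [4, 5].

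**Our contributions.** Define
$$K=\min\{k,\eta^{-2}\},\qquad \bar\tau=\frac{(h-1)K}{\ln\big(1+(h-1)K/\tau\big)}.$$
For fixed $h$ and $\tau\le K/2$, we have $\bar\tau=\Theta(K/\log(K/\tau))$. If $(h-1)K=O(\tau)$, then $\bar\tau=\Theta(\tau)$. Below, $c>0$ is a small constant.

1. If $\tau\le K$ and the solver returns at most $k$ non-zeros, then $\kappa\le1/(2\varepsilon)$ and $\Sigma\le5\bar\tau/\varepsilon$ (Theorem 1).
2. Suppose that $\varepsilon\le c\eta^2$, $p_0\le cK$, and $2\log_2\frac1\varepsilon\le\tau\le cK$. There are instances with $AA^\top=I$ and $s=O(\log\frac1\varepsilon)$ on which $\kappa=\Omega(1/\varepsilon)$ and $\Sigma=\Omega(\tau/\varepsilon)$. If also $(h-1)\tau\ge2\log_2\frac1\varepsilon$, which is automatic for $h=2$, we get $\Sigma=\Omega(\bar\tau/\varepsilon)$ (Theorem 2). This is our main result.
3. Suppose that $2^{-cK}\le\varepsilon\le\frac12$, $\varepsilon\log_2^3\frac1\varepsilon\le c\eta^2$, and $p_0\le cK$. One instance forces $\kappa=\Omega(1/(\varepsilon\log\frac1\varepsilon))$ for every sequence of batch sizes (Theorem 3).

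Under the assumptions of items 1 and 2, the two bounds of [2] therefore improve to
$$\Theta\Big(\frac\tau\varepsilon\Big)\ \text{ for small }h,\qquad \Theta\Big(\frac{K}{\varepsilon\log(K/\tau)}\Big)\ \text{ for }h=2,$$
and no further. Like the theorem of [2], these results concern arbitrary matrices with $\|A\|\le1$. We claim no lower bound for random matrices or under a restricted isometry assumption.

**Notations.** We write $[n]=\{1,\dots,n\}$, $A_j$ for column $j$ of $A$, and $x_*$ for a minimizer of $F$. Unmarked norms are Euclidean or spectral. Hidden constants may depend on $\alpha$, and on nothing else unless stated.

## 2 Algorithm DWS

The *residual* of $x$ is $u=b-Ax$, and the *weight* of variable $j$ at $x$ is $|A_j^\top u|$. Let $x_0=0$ and $a_0=0$, and let $W_1$ consist of the $p_0\ge1$ heaviest variables at $x_0$. Iteration $r\ge1$ proceeds as follows.

1. Let $x_r$ minimize $F$ among the vectors supported in $W_r$. Put $s_r=|\mathrm{supp}(x_r)|$, with $s_0=0$.
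2. Let $E_r$ be the set of variables of weight greater than $\eta$ at $x_r$. Stop if it is empty.
3. Find the least integer $m\ge-1$ with $s_r-s_{r-1}\le h^m\tau$. Set $a_r=\min\{m+1,a_{r-1}+1\}$ and $\tau_{r+1}=\min\{\lceil h^{a_r}\tau\rceil,k,|E_r|\}$.
4. *Release* the $\tau_{r+1}$ heaviest variables of $E_r$. Together with $\mathrm{supp}(x_r)$, they form $W_{r+1}$.

Here $\tau$ is a positive integer. Rounding is not specified in [2], and it does not arise for $h=2$. Let $\kappa+1$ be the least $r\ge1$ with $F(x_r)-F(x_*)\le\varepsilon/\eta^2$, and let $\Sigma=\sum_{r=2}^{\kappa}\tau_r$. Step 3 gives
$$a_r\ge1\ \Longrightarrow\ s_r-s_{r-1}>h^{a_r-2}\tau, \tag{1}$$
$$s_{r+1}-s_r>h^{a_r-1}\tau\ \Longrightarrow\ a_{r+1}=a_r+1. \tag{2}$$

We use the standard optimality conditions. A vector $x$ supported in $W$, with residual $u$, minimizes $F$ over $W$ if and only if
$$|A_j^\top u|\le\eta\ \ (j\in W),\qquad A_j^\top u=\eta\,\mathrm{sign}((x)_j)\ \ (j\in\mathrm{supp}(x)). \tag{3}$$
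In that case, expanding the square shows that every $x'$ supported in $W$ satisfies
$$F(x')-F(x)\ge\tfrac12\|A(x'-x)\|^2. \tag{4}$$

## 3 The hard instance

We describe the instance in dual form, as a projection onto a polyhedron. Lemma 4 will turn each constraint into a Lasso variable.

The instance is a binary counter with $d$ bits. An increment needs two particular constraints in the working set at the same time. One is violated when a coordinate $y$ is low, and the other when $y$ is high. The value of $y$ alternates, so a constraint that is released too early becomes slack and is discarded before its partner arrives. Additional *decoy* constraints make the support grow and collapse periodically, which drives up the batch size.

**Parameters.** Take integers $d\ge2$, $q\in[d-1]$ and $M\ge0$. Take positive numbers $\lambda_1,\dots,\lambda_d$ and $\delta_1,\dots,\delta_M$ with $\sum_i\lambda_i^2\le1$ and $\sum_j\delta_j^2\le\frac12$. For $i\in[d]$, define
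$$\beta_i=4-\frac{i}{d+1},\qquad D_i=(2+\min\{i,d-i\})^2,\qquad \Gamma_i=15\sum_{l=i}^dD_l,$$
$$\omega_i=\frac{2U_{i-1}+100}{D_i-1},\qquad U_i=\omega_i(D_i+1),\qquad U_0=0.$$
Thus $4>\beta_1>\dots>\beta_d>3$, $D_i\ge4$, and $\Gamma_i=O((d-i+1)^3)$. We have
$$\prod_i\frac{D_i+1}{D_i-1}\le\exp\Big(4\sum_{l\ge2}\frac1{l^2-1}\Big)=e^3,$$
so $100(2^i-1)\le U_i\le100e^32^i$. Since $D_i\le(i+2)^2$ and $D_d=4$, it follows that
$$U_i=O(2^i),\qquad \omega_i\ge1,\qquad \sum_i1/\omega_i=O(1),\qquad \omega_d\ge2^{d+1}. \tag{5}$$

**The projection problem.** A point $w$ has coordinates $\Delta_i,v_i$ for $i\in[d]$, $\zeta_j$ for $j\in[M]$, and $y,t$. Write $z_i=\sum_{l\ge i}\Delta_l$, with $z_{d+1}=0$. The objective is
$$\Phi(w)=\tfrac12\Big(\sum_i\omega_i(\Delta_i+D_i)^2+\sum_i\lambda_i^2v_i^2+\sum_j\zeta_j^2+(y+3)^2+2^d(t+1)^2\Big).$$
A *constraint* is an affine function that is required to be non-negative. *Level* $i$ has four constraints:
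$$\begin{aligned}
P_i^0&=\beta_i\Delta_i+v_i, & P_i^1&=\beta_i(z_i+z_{i+1}-1)+(y-v_i)-\Gamma_it,\\
Q_i^0&=\Delta_i-v_i, & Q_i^1&=(z_i+z_{i+1}-1)-(y-v_i)-\Gamma_it .
\end{aligned}$$
There are also the *gate* $G=t$ and the *decoys*
$$R_j=\zeta_j+\delta_j(2z_q-1-\Gamma_qt),\qquad j\in[M].$$
The *scale* $\lambda(C)$ of a constraint $C$ is $\lambda_i$ at level $i$, $\lambda_d$ for the gate, and $1$ for a decoy.

Let $B(w)$ and $V(w)$ be the sets of constraints that are zero and negative at $w$, respectively. The *violation* of $C\in V(w)$ is $-\lambda(C)C(w)$. We call $w$ a *state* if the gradients of the constraints in $B(w)$ are linearly independent and
$$\nabla\Phi(w)=\sum_{C\in B(w)}\pi_C\nabla C\quad\text{with all multipliers }\pi_C>0. \tag{6}$$
A state $w$ *solves* a set $W$ of constraints if $B(w)\subseteq W$ and $V(w)\cap W=\emptyset$.

**Counting points.** Let $0\le N<2^d$. Choose the $\Delta_i\in\{-1,0,1\}$ so that $z_1,\dots,z_d$ are the bits of $N$, least significant first. Put $g_i=|z_i-z_{i+1}|$ and $\Lambda=\sum_ig_i\lambda_i^2\in[0,1]$. If $N<2^d-1$, let $\ell$ be the least index with $z_\ell=0$. Let $J\subseteq[M]$, with $J=\emptyset$ if $z_q=1$. A *counting point* has
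$$t=0,\qquad v_i=g_iy,\qquad \zeta_j=\delta_j\ (j\in J),\qquad \zeta_j=0\ (j\notin J),$$
and is of one of two kinds.

- It is *resting*, at *position* $2N$, if $y=-3/(1+\Lambda)\in[-3,-\frac32]$.
- It is *armed*, at position $2N+1$, if $N<2^d-1$ and $y=\beta_\ell$.

At a counting point, $G=P_i^{g_i}=Q_i^{g_i}=0$. We call the other two constraints of level $i$ *spare*. Their values are
$$P_i^{1-g_i}=(2z_i-1)\beta_i+y,\qquad Q_i^{1-g_i}=(2z_i-1)-y. \tag{7}$$
This determines the sign of every constraint.

- At a resting point, the spare $P_i$ is negative if $z_i=0$, and all other spare constraints are positive. The *key* is the spare $P_\ell$.
- At an armed point, the spare $P_\ell$ is zero, every other spare $P_i$ is positive, and every spare $Q_i$ is negative. The *key* is the spare $Q_\ell$.
- If $z_q=1$, all decoys are positive. If $z_q=0$, then $R_j=0$ for $j\in J$ and $R_j=-\delta_j$ for $j\notin J$.

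The *final* point is the resting point with $N=2^d-1$. It has no key and violates no constraint.

## 4 Theoretical analysis

Lemmas 1–3 describe the states and the transitions between them. Lemma 4 transfers these to the Lasso. Lemmas 5 and 6 count iterations and releases. Let $B_0=\{P_i^0,Q_i^0:i\in[d]\}$.

**Lemma 1.** *For every $I\subseteq B_0$ there is a state $w$, called an initial state, with $B(w)=I$ and $V(w)=(B_0\setminus I)\cup\{G\}$. At this state, $G=-1$ and every constraint in $B_0\setminus I$ is less than $-1$. The multipliers at level $i$ are $O(2^i)$.*

*Proof.* Set $t=-1$, $y=-3$ and $\zeta=0$. At level $i$ there are four cases.

- Neither constraint is in $I$. Take $\Delta_i=-D_i$ and $v_i=0$. Both constraints are at most $-4$.
- Only $P_i^0$ is in $I$. Take $\Delta_i=-D_i/(1+\beta_i^2\lambda_i^2/\omega_i)$ and $v_i=-\beta_i\Delta_i$, with multiplier $\lambda_i^2v_i$.
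- Only $Q_i^0$ is in $I$. Take $\Delta_i=v_i=-D_i/(1+\lambda_i^2/\omega_i)$, with multiplier $-\lambda_i^2v_i$.
- Both are in $I$. Take $\Delta_i=v_i=0$, with both multipliers equal to $\omega_iD_i/(1+\beta_i)$.

Substitution verifies (6), and the multipliers are at most $\omega_iD_i=O(2^i)$. The gradients of $B_0$ are independent. In the second and third cases, the missing constraint has value
$$(1+\beta_i)\Delta_i\le-\frac{4(1+\beta_i)}{1+\beta_i^2}<-1.$$

In all cases $|\Delta_i|\le D_i$ and $|v_i|\le4D_i$. Put $S=\Gamma_i/15\ge4$. Each of $P_i^1$ and $Q_i^1$ differs from $\Gamma_i$ by at most $4(2S+1)+3+4S<\Gamma_i$, so it lies in $(0,2\Gamma_i)$. Similarly, $R_j\in(0,2\delta_j\Gamma_q)$. ∎

**Lemma 2.** *Every counting point is a state. Its multipliers are $O(2^i)$ at level $i$, $O(2^d)$ for the gate, and $\delta_j$ for $R_j$ with $j\in J$.*

*Proof.* Let $\pi_i,\chi_i,\theta_i$ be the multipliers of $P_i^{g_i}$, $Q_i^{g_i}$ and the spare $P_i$. Here $\theta_i=0$ unless the point is armed and $i=\ell$. We solve (6) coordinate by coordinate. The solution will be unique, which proves linear independence.

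Coordinate $\zeta_j$ gives the multiplier $\delta_j$ for $j\in J$. For either value of $g_i$, coordinate $v_i$ gives
$$\pi_i-\chi_i=\theta_i-g_i\lambda_i^2y. \tag{8}$$
Coordinate $y$ then reads
$$y+3=\sum_{i:g_i=0}\theta_i+\sum_{i:g_i=1}(\pi_i-\chi_i)=\sum_i\theta_i-\Lambda y.$$
At a resting point this holds by the choice of $y$. At an armed point it gives $\theta_\ell=(1+\Lambda)\beta_\ell+3\in(0,11)$. In both cases, (8) implies $|\pi_i-\chi_i|<11$.

Put $X_i=\beta_i\pi_i+\chi_i$. Let $Y_i=X_i$ if $g_i=1$, and $Y_i=\beta_i\theta_i$ if $g_i=0$. Since $z_l+z_{l+1}=\Delta_l+2\sum_{i>l}\Delta_i$, coordinate $\Delta_i$ reads
$$X_i+\beta_i\theta_i+2\sum_{l<i}Y_l=\varphi_i,\qquad\text{where }\ \varphi_i=\omega_i(\Delta_i+D_i)-2\cdot\mathbf 1_{i\ge q}\sum_{j\in J}\delta_j^2. \tag{9}$$
As $|\Delta_i|\le1$, we have $2U_{i-1}+99\le\varphi_i\le U_i$.

Equations (9) determine $X_1,X_2,\dots$ in turn. Assume inductively that $Y_1,\dots,Y_{i-1}$ are non-negative with sum at most $U_{i-1}$. Then $X_i\ge99-44=55$. Hence $0\le Y_i\le X_i+\beta_i\theta_i$, and (9) gives $\sum_{l\le i}Y_l\le\varphi_i\le U_i$. This completes the induction. Now
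$$\pi_i=\frac{X_i+(\pi_i-\chi_i)}{1+\beta_i}>0,\qquad \chi_i=\frac{X_i-\beta_i(\pi_i-\chi_i)}{1+\beta_i}>0,$$
and by (9) all multipliers of level $i$ are at most $U_i$.

Finally, let $\pi_i'$ be the sum of the multipliers of $P_i^1$ and $Q_i^1$. Coordinate $t$ gives
$$\pi_G=2^d+\sum_i\Gamma_i\pi'_i+\Gamma_q\sum_{j\in J}\delta_j^2>0.$$
This is $O(2^d)$ because $\sum_i2^i(d-i+1)^3=O(2^d)$. ∎

From now on, "state" means an initial state or a counting point.

**Lemma 3.** *Let $w$ be a state, let $T\subseteq V(w)$ be non-empty, and let $W=B(w)\cup T$.*

*(a) If $w$ is initial and $G\notin T$, then $W$ is solved by an initial state.*

*(b) If $w$ is initial and $T=V(w)$, then $W$ is solved by the point at position $0$ with $J=\emptyset$.*

*(c) If $w$ is a counting point and $T$ contains only decoys, then $W$ is solved by a point at the same position.*

*(d) If $w$ is a counting point and $T$ contains its key, then $W$ is solved by a point at the next position.*

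*In (c) and (d), the new set $J$ indexes all decoys in $W$ if the new bit $z_q$ is $0$, and it is empty otherwise.*

*Proof.* Part (a) is Lemma 1. In (b), $W=B_0\cup\{G\}$ is exactly the zero set of the stated point. In (c) and (d), the stated choice of $J$ puts all zero decoys inside $W$ and all negative decoys outside it. This proves (c), and leaves only the other constraints to check in (d).

Suppose that $w$ is resting. At the next position, the only additional zero constraint is the key of $w$. The negative constraints are the spare $Q_i$. They were positive at $w$, so they are not in $W$.

Suppose that $w$ is armed. Incrementing $N$ flips $z_1,\dots,z_\ell$, so it changes $g_\ell$ and no other $g_i$. The new zero pair at level $\ell$ consists of the old spare $P_\ell\in B(w)$ and the key, so it lies in $W$. Every new negative constraint is a spare $P_i$ with $i\ne\ell$, because now $z_\ell=1$. The same constraint was spare and positive at $w$, so it is not in $W$. ∎

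Two quantities control the embedding into the Lasso:
$$\rho=\sum_i\frac{2^i}{\lambda_i}+\sum_j\delta_j,\qquad \sigma=\max\big(\{\lambda_i\Gamma_i:i\in[d]\}\cup\{\delta_j\Gamma_1:j\in[M]\}\big).$$

**Lemma 4.** *There is $c_1=c_1(\alpha)\in(0,1)$ such that the following holds. Suppose that $n\ge4k/\eta^2$ and*
$$\varepsilon\le c_1\eta^2,\qquad \varepsilon\rho^2\le c_12^d,\qquad \varepsilon\sigma^2\le c_1\eta^42^d,\qquad p_0+d+M\le c_1K. \tag{10}$$
*Then there are $A\in\mathbb R^{k\times n}$ and $b$ with $AA^\top=I$, $\|b\|=1$ and $\eta=\alpha\|A^\top b\|_\infty$. The variables include one for each constraint and a slack variable $\circ$. Each state $w$ has a vector $x(w)$, and these vectors satisfy the following.*

*(i) The support of $x(w)$ is $B(w)\cup\{\circ\}$. The variables of weight above $\eta$ at $x(w)$ are those in $V(w)$, and their weights are ordered as their violations.*

*(ii) If $\circ\in W$ and $w$ solves the set of constraints in $W$, then $x(w)$ is the unique minimizer of $F$ over $W$.*

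*(iii) The first iterate of DWS is $x(w)$ for the initial state with $B(w)=\emptyset$.*

*(iv) We have $s=2d+2$, and $F(x(w))-F(x_*)>\varepsilon/\eta^2$ at all positions less than $2^d$.*

*Proof.* **Normalization.** Replace $w$ by the vector $\xi$ with coordinates
$$\sqrt{\omega_i}(\Delta_i+D_i),\quad \lambda_iv_i,\quad \zeta_j,\quad y+3,\quad 2^{d/2}(t+1).$$
Then $\Phi=\frac12\|\xi\|^2$, and $\xi=0$ is the initial state with $B=\emptyset$. Write $\lambda(C)C(w)=\hat C(\xi)=\hat C(0)+\langle n_C,\xi\rangle$. Equation (6) becomes
$$\xi=\sum_{C\in B(w)}\frac{\pi_C}{\lambda(C)}\,n_C. \tag{11}$$
By Lemmas 1 and 2, the coefficients in (11) sum to $O(\rho)$. By (7) and the proof of Lemma 1, $|\hat C|=O(\sigma)$ at every state.

Consider the matrix with columns $n_C$. Its rows for the $v_i$ and $\zeta_j$ have disjoint supports, and each has at most four non-zero entries, all $\pm1$. By (5), the squared entries of the other rows sum to
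$$O\Big(\Big(\sum_i\lambda_i^2+\sum_j\delta_j^2\Big)\Big(1+\sum_i\frac1{\omega_i}+\frac{\Gamma_1^2}{2^d}\Big)\Big)=O(1).$$
So there is an absolute constant $\nu>0$ such that the matrix with columns $\nu n_C$ has norm at most $\frac12$.

Let $\bar\xi$ correspond to the point with all $\Delta_i=2$, $t=1/(2\Gamma_1)$, and all other coordinates zero. There $z_i+z_{i+1}-1=4(d-i)+1$, so $0<\hat C(\bar\xi)=O(\sigma)$ for every $C$. Also, $\|\bar\xi\|^2=O(2^d+\sum_iU_iD_i)=O(2^d)$. Put $\xi'=\bar\xi/(1-\alpha)$. Then
$$|\hat C(\xi')|=\frac{|\hat C(\bar\xi)-\alpha\hat C(0)|}{1-\alpha}=O(\sigma).$$

**The matrix.** Define $\mu>0$ by $\mu^22^d=2\varepsilon/\eta^2$. By (10), each of $\mu^22^d$, $(\eta\mu\rho)^2$ and $(\mu\sigma/\eta)^2$ is at most $2c_1$. For small $c_1$ we therefore have $\mu\|\xi'\|\le\frac12$, and
$$\nu\mu|\hat C|\le\eta\quad\text{at }\bar\xi,\text{ at }\xi',\text{ and at every state.} \tag{12}$$
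Let $b_0=(1-\mu^2\|\xi'\|^2)^{1/2}\ge\frac12$, and set
$$b=\begin{pmatrix}b_0\\ \mu\xi'\end{pmatrix},\qquad A_\circ=\begin{pmatrix}\eta/(\alpha b_0)\\0\end{pmatrix},\qquad A_C=\begin{pmatrix}(\eta-\nu\mu\hat C(\xi'))/(\alpha b_0)\\ \nu n_C\end{pmatrix}.$$
Then $\|b\|=1$, $A_\circ^\top b=\eta/\alpha$, and
$$A_C^\top b=\frac{\eta-\nu\mu\hat C(\bar\xi)}{\alpha}\in[0,\eta/\alpha).$$
Add $p_0-1$ *filler* columns $\alpha'A_\circ$. Choose $\alpha'\in(\alpha,1)$ so that $\alpha'\eta/\alpha>A_C^\top b$ for all $C$.

The resulting matrix $A'$ has $2d+3+M$ rows and $p_0+4d+1+M$ columns. The entries of its first row are at most $4\eta/\alpha$ in absolute value. By (10), for small $c_1$, that row has norm at most $\frac12$, and both dimensions of $A'$ are at most $k$. Hence $\|A'\|\le1$. Extend $A'$ and $b$ by zeros to $k$ rows.

Let $n'=\lceil2/\eta^2\rceil$. Append $n'$ copies of the matrix $(I-A'A'^\top)^{1/2}/\sqrt{n'}$. This gives at most $4k/\eta^2$ columns in total. Append zero columns until there are $n$. The result is $A$, and $AA^\top=I$.

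All these *padding* columns have norm less than $\eta$. Thus $\|A^\top b\|_\infty=\eta/\alpha$, and $W_1$ consists of $\circ$ and the fillers.

**The vectors.** Let $w$ be a state with normalized coordinates $\xi$. Give each $C\in B(w)$ the value $\mu\pi_C/(\nu\lambda(C))$ in $x(w)$. These variables contribute $O(\eta\mu\rho)$ to the first coordinate of $Ax(w)$, which is less than $(1-\alpha)b_0$ for small $c_1$. Give $\circ$ the positive value that makes this coordinate equal to $(1-\alpha)b_0$. All other variables are zero.

By (11), the residual is $u=(\alpha b_0,\ \mu(\xi'-\xi))$. Therefore
$$A_\circ^\top u=\eta,\qquad A_C^\top u=\eta-\nu\mu\hat C(\xi)\ge0,$$
where the inequality is (12). The fillers have weight $\alpha'\eta<\eta$. By (3), $x(w)$ minimizes $F$ over its own support, so $\|u\|^2\le2F(0)=1$. Hence the padding columns have weight less than $\eta$. This proves (i).

In (ii), $x(w)$ satisfies (3). Any other minimizer has the same residual by (4). By (3), it is then supported on the variables of weight exactly $\eta$, which are $B(w)\cup\{\circ\}$. Their columns are independent, so the minimizer is unique. Applying (ii) to $W_1$ gives (iii).

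Applying (ii) to all variables shows that $x_*$ is the vector of the final point, so $s=2d+2$. The final point has $\Delta_d=1$, whereas every point at a position less than $2^d$ has $\Delta_d=0$. By (4) and (5), the error at such a position is at least $\frac12\mu^2\omega_d\ge\mu^22^d=2\varepsilon/\eta^2$. ∎

It remains to choose the scales. Call a decoy *light* if $\delta_j=\min_i\lambda_i/(M\Gamma_1)$. We use two settings, and both satisfy $\sum_i\lambda_i^2\le1$ and $\sum_j\delta_j^2\le\frac12$.

- **Steep scales.** Let $\lambda_i=\frac12(\frac23)^{d-i}$, and let all decoys be light. Then $\rho=O(2^d)$ and $\sigma=O(1)$.
- **Flat scales.** For an integer $0\le H\le M$, let $\lambda_0=1/(60\sqrt{d+H})$ and $\lambda_i=\beta_i\lambda_0$. Let $H$ decoys be *heavy*, with $\delta_j=30\lambda_0$, and let the others be light. Then $\rho^2=O((d+H)4^d)$ and $\sigma^2=O(d^5)$.

**Lemma 5.** *Take the instance of Lemma 4. Suppose that the scales are steep and $\tau\ge2d+1$, or that the scales are flat. Then every iterate is the vector of a state, and every transition is one of those in Lemma 3. The run visits all positions in order, and $\kappa\ge2^d$. With flat scales, this holds for arbitrary batch sizes $1\le\tau_{r+1}\le|E_r|$.*

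*Proof.* By Lemma 4(i)–(iii) and induction, the first claim follows if each released set $T$ falls under a case of Lemma 3. At a counting point, at most $d$ level constraints are violated. By (7), a violation at level $i$ lies between $2\lambda_i$ and $7\lambda_i$. It therefore exceeds that of a light decoy.

With steep scales, the first iterate has $2d+1\le\tau$ violated constraints, and all of them are released. At each later iterate, all violated level constraints are released, including the key.

Now take flat scales. At an initial state, the gate has violation $\lambda_d$, and every other violation is larger by Lemma 1. So either $G\notin T$ or $T=V(w)$.

At a counting point, the key has the largest violation among the level constraints. Indeed, at a resting point, level $i$ has violation $\lambda_0\beta_i(\beta_i-y)$ when $z_i=0$, and this is largest for $i=\ell$. At an armed point, level $i$ has violation $\lambda_0\beta_i(\beta_\ell+1)$ if $z_i=0$, and $\lambda_0\beta_i(\beta_\ell-1)$ if $z_i=1$. This is again largest for $i=\ell$, because $4(\beta_\ell-1)<\beta_\ell(\beta_\ell+1)$.

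All these violations are below $28\lambda_0$. So the order of release is: heavy decoys, the key, the other level constraints, light decoys. Hence $T$ contains the key or consists of decoys.

Transitions (a) and (c) strictly enlarge $B(w)$, so they cannot continue forever. Thus all positions are visited. Since $F(x_r)$ is non-increasing, Lemma 4(iv) gives $\kappa\ge2^d$. ∎

**Lemma 6.** *Run DWS in the setting of Lemma 5, with $\tau\le M$. Put*
$$L=\big\lceil\log_h(1+(h-1)M/\tau)\big\rceil,\qquad \tau^*=\frac{2(d+2)}{h-1}.$$

*(i) If $q=1$, then $\Sigma\ge2^{d-2}\tau$.*

*(ii) Suppose that $L<2^q\le2L$. If $\tau\ge\tau^*$, or if the scales are flat with $H\ge4\tau^*/(h-1)$, then $\Sigma\ge2^{d}M\bar\tau/(12K)$.*

*Proof.* The positions less than $2^d$ form alternating intervals of length $2^q$, on which $z_q=0$ and $z_q=1$ respectively. Call an interval with $z_q=0$ a *stretch*. There are $2^{d-1-q}$ stretches. Each is followed by an interval whose positions are also less than $2^d$, so all releases made from a stretch count towards $\Sigma$.

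Let $x_{r_0}$ be the first iterate in a stretch. It has $J=\emptyset$, so all $M$ decoys are violated and $\tau_{r_0+1}\ge\tau$. This proves (i).

For (ii), we claim that each stretch releases at least $M$ variables. The iterates $x_{r_0},\dots,x_{r_0+L}$ all lie in the stretch. Suppose that $\tau_{r_0+1}+\dots+\tau_{r_0+L}<M$. For $r_0\le r<r_0+L$, more than $\tau_{r+1}$ decoys are then violated at $x_r$, and $\tau_{r+1}<M\le k$. Hence $\tau_{r+1}=\lceil h^{a_r}\tau\rceil$. We show by induction on $r$ that $a_{r+1}=a_r+1$ in this range.

Suppose first that $h^{a_r}\tau\ge\tau^*$. At most $d$ of the released variables are not decoys. Every released decoy joins the support, and no decoy leaves it. The number of other variables in the support drops by at most one. Therefore
$$s_{r+1}-s_r\ge h^{a_r}\tau-d-1>h^{a_r-1}\tau,$$
because $h^{a_r}\tau(1-1/h)\ge\tau^*(h-1)/2=d+2$. So (2) applies.

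Suppose next that $h^{a_r}\tau<\tau^*$. Then $\tau<\tau^*$, so the hypothesis on $H$ holds. By induction,
$$\tau_{r_0+1}+\dots+\tau_{r+1}\le2\tau^*(1+h^{-1}+h^{-2}+\cdots)\le\frac{4\tau^*}{h-1}\le H.$$
All these releases are therefore heavy decoys. So $s_{r+1}-s_r=\tau_{r+1}$, and (2) applies again.

It follows that $\tau_{r_0+1}+\dots+\tau_{r_0+L}\ge\tau(h^L-1)/(h-1)\ge M$, a contradiction. This proves the claim, and so $\Sigma\ge2^{d-1-q}M\ge2^{d-2}M/L$.

The logarithm defining $L$ is at least $1$, and $\ln h\ge(h-1)\ln2$. Hence
$$L\le2\log_h\big(1+(h-1)K/\tau\big)\le3K/\bar\tau, \tag{13}$$
which completes the proof. ∎

We now state the bounds, beginning with the upper bound.

**Theorem 1.** *On every instance, $\kappa\le1/(2\varepsilon)$. If $\tau\le K$ and the solver returns solutions with at most $k$ non-zeros, then $\Sigma\le5\bar\tau/\varepsilon$.*

*Proof.* Let $e_r=F(x_r)-F(x_*)$, and suppose that $e_r>0$. Let $u$ be the residual of $x_r$, and put $\gamma=\|A^\top u\|_\infty-\eta>0$. By (3), $\langle A^\top u,x_r\rangle=\eta\|x_r\|_1$. Convexity of the quadratic term gives
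$$F(x_*)\ge F(x_r)-\langle A^\top u,x_*\rangle+\eta\|x_*\|_1\ge F(x_r)-\gamma\|x_*\|_1.$$
Since $\eta\|x_*\|_1\le F(0)=\frac12$, we get $\gamma\ge2\eta e_r$.

A heaviest variable belongs to $W_{r+1}$ and is zero in $x_r$. Moving it by $\gamma$ in the descent direction lowers $F$ by at least $\gamma^2/2$. Thus $e_{r+1}\le e_r-2\eta^2e_r^2$. So $1/e_r$ grows by at least $2\eta^2$ per iteration, and $e_r\le1/(2\eta^2r)$. This gives the bound on $\kappa$.

For the second claim, note that $\|u\|^2\le2F(0)=1$. Hence $\eta^2s_r\le\|A^\top u\|^2\le1$, and so $s_r\le K$. Split the indices $0,\dots,\kappa-1$ into blocks, starting a new block whenever $a_r=0$. Consider a block of length $l$, and let $S$ be the sum of $h^{a_r}\tau$ over it.

Since $a_r$ increases by at most one per iteration, $S\le\tau(h^l-1)/(h-1)$. Summing (1) over all indices of the block except the first gives $S\le\tau+h^2K\le5K$. The function $x/\ln(1+x)$ is increasing, and $\ln h\le h-1$. Therefore
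$$\frac Sl\le\frac{(h-1)S}{\ln(1+(h-1)S/\tau)}\le5\bar\tau.$$
Finally, $\tau_{r+1}\le2h^{a_r}\tau$, so $\Sigma\le10\bar\tau\kappa\le5\bar\tau/\varepsilon$. ∎

The condition on the solver is automatic when the subproblems have unique solutions, since the columns in the support are then independent. This is the case in all our instances.

**Theorem 2.** *For every $\alpha\in(0,1)$ there is $c>0$ such that the following holds. Let $h\in(1,2]$ and $n\ge4k/\eta^2$, and suppose that*
$$\varepsilon\le c\eta^2,\qquad p_0\le cK,\qquad 2\log_2\tfrac1\varepsilon\le\tau\le cK.$$
*Then there is an instance with $AA^\top=I$, $\|b\|=1$, $\eta=\alpha\|A^\top b\|_\infty$ and $s=O(\log\frac1\varepsilon)$ on which*
$$\kappa=\Omega(1/\varepsilon)\quad\text{and}\quad\Sigma=\Omega(\tau/\varepsilon).$$
*If also $(h-1)\tau\ge2\log_2\frac1\varepsilon$, the instance can be chosen so that $\Sigma=\Omega(\bar\tau/\varepsilon)$.*

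*Proof.* Use steep scales and $M=\lfloor c_1K/2\rfloor$. Let $d$ be the largest integer with $2^d\le c_2/\varepsilon$. Since $\rho=O(2^d)$, a small enough constant $c_2\le\frac14$ ensures the second condition of (10). We have $2^d=\Theta(1/\varepsilon)$ and
$$2(d+2)\le2\log_2\tfrac1\varepsilon\le\tau.$$

Since $\sigma=O(1)$, the first and third conditions of (10) follow from $\varepsilon\le c\eta^2$ for small $c$. For small $c$ we also have the fourth condition, $d\ge2$, and $\tau\le M=\Theta(K)$. Taking $q=1$, Lemmas 4, 5 and 6(i) give the first claim.

Under the additional assumption, $\tau\ge\tau^*$. Choose $q$ with $L<2^q\le2L$. By (13) and $\bar\tau\ge\tau\ge1$, we have $2^q\le6\eta^{-2}\le2^{d-1}$ for small $c$. So $q\in[d-1]$, and Lemma 6(ii) gives $\Sigma=\Omega(\bar\tau/\varepsilon)$. ∎

**Theorem 3.** *For every $\alpha\in(0,1)$ there is $c>0$ such that the following holds. Let $n\ge4k/\eta^2$, and suppose that*
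$$2^{-cK}\le\varepsilon\le\tfrac12,\qquad \varepsilon\log_2^3\tfrac1\varepsilon\le c\eta^2,\qquad p_0\le cK.$$
*Each of the following statements holds for some instance with $AA^\top=I$, $\|b\|=1$, $\eta=\alpha\|A^\top b\|_\infty$ and $s=O(\log\frac1\varepsilon)$.*

*(i) For every choice of batch sizes $1\le\tau_{r+1}\le|E_r|$ in place of Step 3, $\kappa=\Omega\big(1/(\varepsilon\log\frac1\varepsilon)\big)$.*

*(ii) Given $h\in(1,2]$ and $1\le\tau\le cK$, DWS has $\Sigma=\Omega\big(\bar\tau/(\varepsilon\log\frac1\varepsilon)\big)$. In this part, $c$ and the hidden constant also depend on $h$.*

*Proof.* Use flat scales. For (i), take $M=H=0$ and $q=1$. For (ii), take $M=\lfloor c_1K/2\rfloor$ and $H=\lceil4\tau^*/(h-1)\rceil=O(d)$, and choose $q$ with $L<2^q\le2L$. In both cases $\rho^2=O(d4^d)$ and $\sigma^2=O(d^5)$.

Let $d$ be the largest integer with $d2^d\le c_2/\varepsilon$, where $c_2\le1$ is small enough for the second condition of (10). Then $2^d=\Theta(1/(\varepsilon d))$ and $d\le\log_2\frac1\varepsilon\le cK$.

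The third condition of (10) holds once $\varepsilon^2d^6$ is at most a small constant times $\eta^4$, which follows from the hypothesis. For small $c$ we also have the other two conditions and $d\ge2$. In (ii), small $c$ further ensures $\max\{H,\tau\}\le M$ and $2^q\le6\eta^{-2}\le2^{d-1}$. Now Lemma 5 gives (i), and Lemma 6(ii) gives (ii). ∎

*Remark 1.* Assume the hypotheses of Theorem 2. The first case of the theorem in [2] has $h-1=O(\varepsilon)$, and $K\le1/\varepsilon$, so $\bar\tau=\Theta(\tau)$. The worst case is then $\Sigma=\Theta(\tau/\varepsilon)$, with no dependence on $s$. The experiments in [2] use $h=2$, $p_0=10$ and $\tau=\lfloor4\ln^2n\rfloor$. Take these values with $\eta^{-2}=k$, $n=4k^2$ and $\varepsilon=k^{-p}$, for any fixed $p>1$ and large $k$. Then the worst case is $\Sigma=\Theta(k/(\varepsilon\log k))$, and it is attained with $s=O(\log k)$.

*Remark 2.* Some restriction on $\varepsilon$ is needed at both ends. If $\varepsilon\ge\eta^2/2$, then $\kappa=0$. In the other direction, the error is at most $\eta^2/8$ after $O(\eta^{-4})$ iterations. By (4), the residual is then within $\eta/2$ of the optimal residual $u_*$. So all later supports lie in $\{j:|A_j^\top u_*|\ge\eta/2\}$, a set of size at most $4/\eta^2$. The objective strictly decreases, so no support repeats, and DWS stops within $2^{O(\eta^{-2})}$ iterations. Thus $\kappa=\Omega(1/\varepsilon)$ requires $\log\frac1\varepsilon=O(\eta^{-2})$. Theorem 2 reaches this limit when $k\ge\eta^{-2}$.

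*Remark 3.* The padding columns serve only to make the rows orthonormal. Without them, the instance in Theorem 3(i) still has $\|A\|\le1$, and it has only $p_0+O(\log\frac1\varepsilon)$ variables. On that instance, a method that never discards a variable reaches the exact optimum in $O(\log\frac1\varepsilon)$ calls.

*Remark 4.* Theorem 3(i) extends to the doubling rule that keeps the support and adds the $s_r$ heaviest other variables, whether or not they lie in $E_r$. Add $2d+3$ more fillers. Take $\alpha'$ so close to $1$ that, at each of the finitely many states, the fillers outweigh every positive constraint. Since $s_r\le2d+3$, no positive constraint is ever released. Lemma 4(ii) allows fillers in $W$, so the proof is unchanged.

*Remark 5.* For fixed $h$ and $\tau=o(\log\frac1\varepsilon)$, Theorems 1 and 3 differ by a factor $\log\frac1\varepsilon$. We do not know whether this gap can be closed. We also have not determined the exact order of $\Sigma$ when $\tau/K\ll h-1\ll\frac1\tau\log\frac1\varepsilon$.
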